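# A General Characterization of Efficient Learning in Gaussian Multi-Index Models with Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a hidden low-dimensional subspace from data in $\mathbb R^d$ when a fixed fraction of the sample, possibly a majority, is adversarial in both covariates and responses. For every Gaussian multi-index model, contamination level and integer $m$, we define an error $e_m$ by a variational problem that does not involve $d$. A polynomial-time trimmed estimator comes arbitrarily close to $e_m$ with $O(d^m\log d)$ samples and a list of bounded size. Outside a countable set of contamination levels, no efficient statistical query algorithm does better with $d^{m+1-c}$ samples, for any $c>0$. In this sense, moment matching is the only obstruction to robust learning in these models.

We work out three cases. Under slight contamination, a model with generative leap $k$ has sample exponent $\lceil k/2\rceil$. List-decodable ReLU regression with inlier fraction $\alpha$ has exponent $\lceil 2/\alpha\rceil-2$. For halfspaces with $\alpha$ near one, the optimal error is of order $(1-\alpha)/\sqrt m$.

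## 1 Introduction

In a multi-index model, the response depends on a high-dimensional Gaussian covariate only through a few linear combinations. Generalized linear models, phase retrieval and narrow neural networks all have this form. For clean data, the cost of efficiently finding the relevant subspace is well understood. About $d^{\max(1,k/2)}$ samples suffice, and are necessary in standard restricted models of computation. Here $k$ is the generative exponent (Damian et al., 2024) or, for several indices, the generative leap (Damian et al., 2025).

Much less is known with outliers. Diakonikolas et al. (2025a,b) treat general multi-index models with corrupted responses and clean covariates. When covariates are corrupted too, there are efficient methods for particular links and small contamination, such as halfspaces (Awasthi et al., 2017) and phase retrieval (Das and Batra, 2026). The polynomial filters of Klivans et al. (2025) tolerate heavy contamination in classification, at a cost governed by approximation degree.

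When outliers form a majority, one asks for a short list of candidates (Charikar et al., 2017). For linear regression with inlier fraction $\alpha$, Karmalkar et al. (2019) and Raghavendra and Yau (2020) use $d^{O(1/\alpha^4)}$ samples. Diakonikolas et al. (2021) prove a statistical query (SQ) lower bound of $d^{\Omega(1/\sqrt\alpha)}$ and raise the question of the true complexity. The same question arises for every link and every target accuracy.

Lower bounds in this area follow the method of Diakonikolas et al. (2017): the outliers are placed so that the hidden coordinates have many Gaussian moments. Such an adversary is very special. It is oblivious, and it leaves the data exactly Gaussian outside a bounded number of directions. A general adversary can inspect the sample and plant misleading structure in all $d$ directions.

We prove that the special adversary is already the worst one. If it cannot match $2m$ moments, then an efficient algorithm with $O(d^m\log d)$ samples makes progress against every adversary. This gives the sample exponent, the tolerable contamination and the attainable error, including its constant. The link may be unknown, and the hidden coordinates need not be Gaussian. We know of no earlier characterization for general links with corrupted covariates.

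The algorithm solves a bounded number of concave programs, each a trimmed average over a nuclear-norm ball. It needs no sum-of-squares certificate. This matters for several indices, where the relevant nonnegative polynomials need not be sums of squares.

Section 2 sets up the framework. Section 3 states the main theorem and its corollaries, and Section 4 describes the algorithm. The Appendix contains the proofs.

## 2 A General Framework for Index Models with Outliers

We write $\gamma$ for the standard Gaussian measure and $\gamma(f)$ for $\int f\,d\gamma$. A *frame* is a matrix with orthonormal columns, and $\Pi_W$ is the projection onto a subspace $W$. The norm $|\cdot|$ is Euclidean or Frobenius, and $\|\cdot\|$ is the operator norm. The symmetric Hermite tensors are defined by
$$e^{\langle u,x\rangle-|u|^2/2}=\sum_j\langle u^{\otimes j},\mathrm{He}_j(x)\rangle/j!.$$
Constants $C$ never depend on $d$ and may change between occurrences.

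**Motivating Example 1: Single-Index Regression.** Let $x\sim N(0,I_d)$, let $y$ depend on $x$ only through $z=\langle u,x\rangle$, and let a fraction $\alpha$ of the data be clean. For each $y$, choose a polynomial $q_y\ge0$ of degree at most $2m$ with $\gamma(q_y)=1$. Suppose the adversary makes the first $2m$ moments of $z$ given $y$ Gaussian. Then $q_y(z)$ has mean one on the corrupted data. Outliers contribute a nonnegative amount, so
$$\alpha\,\mathbb E\,q_y(z)\le1 .$$
A choice of $q$ that violates this inequality rules out moment matching. We will show that it also yields an algorithm.

**A family of models.** A *model* is a law $P$ of a pair $(z,y)\in\mathbb R^r\times\mathbb R^{r_0}$. For a frame $U\in\mathbb R^{d\times r}$, let $P_U$ be the law of $(x,y)$, where
$$x=Uz+(I-UU^\top)g$$
and $g\sim N(0,I_d)$ is independent of $(z,y)$. Multi-index models are those with $z\sim N(0,I_r)$. The learner knows a class $\mathcal P$ that contains $P$.

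Fix $\alpha\in(0,1]$ and $\eta\in[0,1)$. An *$(\alpha,\eta)$-corrupted sample* of size $n$ starts from $N=\lceil\alpha n\rceil$ independent draws from $P_U$. An adversary inspects them, deletes at most $\eta N$, and inserts arbitrary points until there are $n$. List-decodable learning is the case $\eta=0$, and strong contamination is the case $\alpha=1$.

Lower bounds use the population version. A law $Q$ is an *$(\alpha,\eta)$-contamination* of $P_U$ if $Q\ge\alpha wP_U$ for some function $0\le w\le1$ with $\mathbb E_{P_U}w\ge1-\eta$. Independent draws from $Q$ form a corrupted sample with high probability, up to $o(1)$ changes in $\alpha$ and $\eta$.

The learner returns a subspace $W$. If $\dim W$ is bounded, a net of its frames is a list of bounded size. Conversely, a short list spans a small subspace. The *state* of $W$ is
$$B_W=U^\top\Pi_WU\in\mathcal S:=\{B:0\preceq B\preceq I_r\},$$
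and its error is measured by a loss $\ell(P,B_W)$. The loss $\|I-B\|$ asks for the whole hidden subspace, and $1-\|B\|$ asks for one direction in it.

**The trimmed gain.** Given $(P,B)$, draw $(z,y)\sim P$ and an independent $g\sim N(0,I_r)$, and set
$$s=B^{1/2}z+(I-B)^{1/2}g,\qquad t=(I-B)^{1/2}z-B^{1/2}g. \tag{1}$$
Then $z=B^{1/2}s+(I-B)^{1/2}t$. The variable $s$ represents the coordinates already found, and $t$ those still hidden.

Let $\mathcal K_m$ be the compact convex set of polynomials $q\ge0$ on $\mathbb R^r$ with degree at most $2m$ and $\gamma(q)=1$. A *test* is a Borel map $(y,s)\mapsto q_{y,s}\in\mathcal K_m$. Let $\Delta_\eta$ be the set of functions $w(y,s,t)\in[0,1]$ with $\mathbb Ew\ge1-\eta$. Define
$$\Lambda_m(P,B)=\sup_{q}\ \min_{w\in\Delta_\eta}\ \mathbb E\big[w\,q_{y,s}(t)\big]. \tag{2}$$
Without deletions, this is
$$\Lambda_m(P,B)=\mathbb E\max_{q\in\mathcal K_m}\mathbb E[q(t)\mid y,s]\qquad(\eta=0). \tag{3}$$
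For $r=1$, nonnegative polynomials are sums of squares. The maximum in (3) is then the top eigenvalue of $\big(\mathbb E[h_i(t)h_j(t)\mid y,s]\big)_{0\le i,j\le m}$, where the $h_j$ are the orthonormal Hermite polynomials.

**Motivating Example 2: Mean Estimation.** Let $y$ be constant, let $z\sim N(\mu,1)$ with $\mu$ in a compact interval, and let $\eta=0$. The distance from the mean of $x$ to $W$ is $\ell=|\mu|\sqrt{1-B}$. For $m=1$, the matrix above has determinant $1$ and trace $2+\ell^2$. Hence $\alpha\Lambda_1\le1$ exactly when $\ell\le(1-\alpha)/\sqrt\alpha$. Theorem 1 identifies this number as the optimal error between linear and quadratic sample size.

## 3 Statistical and Computational Guarantees

We impose two conditions.

**(C-1)** The class $\mathcal P$ is compact under weak convergence, and $\sup_{P\in\mathcal P}\mathbb E|z|^j<\infty$ for every $j$.

**(C-2)** The loss $\ell$ is continuous on $\mathcal P\times\mathcal S$ and nonincreasing in $B$ for the semidefinite order.

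Every single multi-index model satisfies (C-1), whatever its link or noise. Define
$$e_m=\sup\{\ell(P,B):\alpha\Lambda_m(P,B)\le1\}. \tag{4}$$
The set is nonempty because $\Lambda_m(P,I)\le1-\eta$.

The oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017) is the SQ counterpart of $n$ samples. Given a function $f$ with values in $[0,1]$, it returns $p=\mathbb E_Qf$ up to an error of $\max\{1/n,\sqrt{p(1-p)/n}\}$.

**Theorem 1.** *Assume (C-1) and (C-2), and fix $\alpha$, $\eta$ and $\varepsilon>0$.*

*(a) For each $m\ge1$ there are a constant $C$ and a polynomial-time algorithm with the following property. For all $d\ge2$, $P\in\mathcal P$ and $U$, given an $(\alpha,\eta)$-corrupted sample of size $n\ge Cd^m\log d$, it returns a subspace $W$ with $\dim W\le C$ such that*
$$\ell(P,B_W)\le e_m+\varepsilon$$
*with probability at least $0.99$.*

*(b) Let $m\ge0$, $c\in(0,1)$ and $\alpha\Lambda_m(P,B)<1$. There are a random frame $U$, an $(\alpha,\eta)$-contamination $Q$ of $P_U$, and a valid $\mathrm{VSTAT}(d^{m+1-c})$ oracle for $Q$ with the following property. Every algorithm that makes $d^{O(1)}$ queries and returns a subspace of dimension $o(d)$ has*
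$$\ell(P,B_W)\ge\ell(P,B)-\varepsilon$$
*with probability $1-o(1)$.*

**Remarks.** Let $e_m^-$ be defined as in (4) with a strict inequality. Part (b) rules out errors below $e_m^-$. For $\alpha'>\alpha$ we have $e_m(\alpha')\le e_m^-(\alpha)\le e_m(\alpha)$. Since $e_m$ is monotone in $\alpha$, the two values agree for all but countably many $\alpha$. The same holds in $\eta$ for fixed $\alpha$, because rescaling $w$ shows that $\Lambda_m/(1-\eta)$ is nonincreasing in $\eta$.

The optimal error is therefore a staircase. It equals $e_m$ throughout $Cd^m\log d\le n\le d^{m+1-c}$, and it can drop only at integer exponents.

The theorem has two limitations. The constant $C$ comes from a compactness argument and can be very large, so the result concerns a fixed class, contamination level and accuracy. Also, optimality is relative to the SQ model, which does not capture every algorithm.

### 3.1 Guarantees for Multi-Index Models under Slight Contamination

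Let $z\sim N(0,I_r)$. For a proper subspace $E\subset\mathbb R^r$, let $k(E)$ be the least $j\ge1$ for which $\mathbb E[\mathrm{He}_j(z_{E^\perp})\mid y,z_E]$ is not almost surely zero. Set $k^*=\sup_Ek(E)$. This is the generative leap of Damian et al. (2025), written as a maximum over subspaces. For $r=1$ it is the generative exponent.

**Corollary 1.** *Let $P$ be a multi-index model with $k^*<\infty$, and let $m=\lceil k^*/2\rceil$.*

*(a) For each $\varepsilon>0$ there is $\eta_0>0$ such that a polynomial-time algorithm, given a $(1,\eta_0)$-corrupted sample of size $Cd^m\log d$, returns a single $r$-dimensional subspace with $\|I-B_W\|\le\varepsilon$, with probability at least $0.9$.*

*(b) Whenever $\alpha(1-\eta)<1$, the algorithms of Theorem 1(b) with $\mathrm{VSTAT}(d^{m-c})$ can be forced to have $\|I-B_W\|\ge1-o(1)$.*

**Remarks.** When $k^*$ is even or equal to one, robustness does not change the exponent. For odd $k^*\ge3$, any fixed positive fraction of outliers raises it from $k^*/2$ to $(k^*+1)/2$.

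### 3.2 Guarantees for ReLUs and Halfspaces

Here $r=1$, $z\sim N(0,1)$ and $\eta=0$. The loss is the angle $\theta=\arccos\sqrt B$ between the hidden direction and $W$.

**Corollary 2.** *Let $y=\max(z,0)$, $\alpha\in(0,1)$ and $m^*=\lceil2/\alpha\rceil-2$. Every fixed positive angle is attainable in polynomial time from $O(d^{m^*}\log d)$ samples. There is $\theta_0(\alpha)>0$ that the algorithms of Theorem 1(b) cannot attain with $\mathrm{VSTAT}(d^{m^*-c})$.*

**Corollary 3.** *Let $y=\operatorname{sign}(z)$. There are absolute constants $c_0,c_1,c_2>0$ such that, for $0<1-\alpha\le c_0$ and all $m\ge1$,*
$$c_1\frac{1-\alpha}{\sqrt m}\le e_m^-\le e_m\le c_2\frac{1-\alpha}{\sqrt m}.$$

**Remarks.** By Corollary 2, the threshold for learning a ReLU to arbitrary accuracy from nearly linearly many samples is $\alpha=2/3$. The same calculation gives $\Lambda_m=m+1$ for any injective noiseless link and any $B<1$, which covers the linear case.

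For halfspaces, Awasthi et al. (2017) attain error $O(1-\alpha)$, the best possible order for a single hypothesis. Corollary 3 shows that a bounded list improves on this by any constant factor, and it determines the price in samples.

## 4 Optimization by Trimmed Moment Fitting

Suppose we have a subspace $W$ and, for each observation, a polynomial $q_i\in\mathcal K_m$ in $r'\le r$ variables. Expand it as
$$q_i=1+\sum_{a\in\mathcal A}q_{i,a}\prod_l\mathrm{He}_{a_l}(t_l),\qquad\mathcal A=\{a\in\mathbb N^{r'}:1\le|a|_1\le2m\}.$$
For a tuple of tensors $\Theta=(T_a)_{a\in\mathcal A}$ with $T_a\in(W^\perp)^{\otimes|a|_1}$, define the affine scores
$$f_i(\Theta)=1+\sum_aq_{i,a}\langle T_a,\mathrm{He}_{|a|_1}(x_i)\rangle .$$

Let $\mathcal C$ be the set of tuples in which every tensor, of order $j$ say, has nuclear norm at most one in two unfoldings. The *first* unfolding has shape $d\times d^{j-1}$, and the *balanced* one has shape $d^{\lceil j/2\rceil}\times d^{\lfloor j/2\rfloor}$.

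A frame $V=(v_1,\dots,v_{r'})$ in $W^\perp$ gives a point $\Theta^*\in\mathcal C$ with $T_a^*=v_1^{\otimes a_1}\otimes\dots\otimes v_{r'}^{\otimes a_{r'}}$. The Hermite generating function shows that
$$f_i(\Theta^*)=q_i(V^\top x_i)\ge0 .$$
This holds for outliers as well.

We solve
$$\max_{\Theta\in\mathcal C}\ \mathcal L(\Theta)-\lambda|\Theta|^2,\qquad
\mathcal L(\Theta)=\min_{w\in[0,1]^n}\frac1n\sum_i\big[w_if_i(\Theta)+(1-w_i)b\big]=\frac1n\sum_i\min\{f_i(\Theta),b\}. \tag{5}$$
Trimming through bounded weights that are removed by partial minimization follows Yang et al. (2018). Here the number of trimmed points is set by the cap $b$, and the resulting problem is concave. It has $O(d^{2m})$ variables and can be solved to any fixed accuracy in polynomial time by the ellipsoid method.

Fix $K,M\ge1$ and $\delta\in(0,1)$, and set
$$\xi=\frac{\delta^2}{64M},\quad b=1+\frac\delta4,\quad\lambda=\frac{K^2}{\xi^2},\quad\tau=\frac{\delta}{16\lambda|\mathcal A|},\quad\beta=\frac{\delta}{8\max\{M,\lambda|\mathcal A|\}}.$$

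**Proposition 1.** *Suppose that a set $G\subset[n]$ and a frame $V$ in $W^\perp$ satisfy*

**(T1)** $\ \frac1n\sum_{i\in G}|f_i(\Theta)-1|\le K|\Theta|+\xi$ *for all $\Theta\in\mathcal C$;*

**(T2)** $\ \frac1n\sum_{i\in G}\min\{q_i(V^\top x_i),M\}\ge1+\delta$.

*Let $\widehat\Theta\in\mathcal C$ solve (5) to within $\beta\delta/8$. Let $W'\subset W^\perp$ be spanned by the left singular vectors, with singular value at least $\tau$, of the first unfoldings of the $\widehat T_a$. Then $\dim W'\le|\mathcal A|/\tau$, and $|\Pi_{W'}v|\ge\tau$ for some column $v$ of $V$.*

The penalty keeps $\widehat\Theta$ small, so few inliers reach the cap. Moving toward $\Theta^*$ then increases $\mathcal L$, and the penalty can offset this only if $\widehat\Theta$ is already correlated with $\Theta^*$. Comparing a maximally spread solution with its mixture with the truth is an idea of Karmalkar et al. (2019) and Raghavendra and Yau (2020).

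The full method enlarges a subspace in rounds, as in Diakonikolas et al. (2025a). It uses a finite family of tests, each with its own $M$ and $\delta$, constructed in Appendix A.

> **Algorithm 1: Subspace growth by trimmed moment fitting**
>
> 1. Let $W$ be the span of the first $r$ coordinate vectors.
> 2. For each test $q$ in the family and each $\widehat S$ in a net of the $r$-column frames of $W$, set $q_i=q_{y_i,\widehat S^\top x_i}$, solve (5), and compute $W'$.
> 3. Add all these subspaces $W'$ to $W$.
> 4. Repeat steps 2 and 3 a bounded number of times, then return $W$.

## 5 Concluding Remarks

The trimmed gain (2) determines what can be learned efficiently about a hidden subspace, at each polynomial sample size and for any fixed amount of contamination. Where $\alpha\Lambda_m>1$, a concave program finds a new direction. Where $\alpha\Lambda_m<1$, an oblivious adversary stops SQ algorithms. It remains open to make the constants practical, to find the smallest possible lists, and to treat unknown covariance in this generality.

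# Appendix

## A Proof of Theorem 1(a)

### A.1 Useful lemmas

**Lemma 1.** *Suppose $\alpha\Lambda_m(P_0,B_0)>1$, and let the frame $R\in\mathbb R^{r\times r'}$ span the range of $I-B_0$. There are $M\ge1$, $\delta\in(0,1)$ and a Lipschitz, piecewise linear test $q$, with values in polynomials of $r'$ variables, such that*
$$\alpha\big(\mathbb E\min\{q_{y,s}(R^\top t),M\}-\eta M\big)>1+3\delta \tag{6}$$
*for all $(P,B)$ in a neighborhood of $(P_0,B_0)$.*

*Proof.* The hypothesis forces $B_0\ne I$, so $r'\ge1$. For integrable $X\ge0$,
$$\min_{w\in\Delta_\eta}\mathbb E[wX]=\sup_{M\ge0}\big\{\mathbb E\min(X,M)-\eta M\big\}. \tag{7}$$
The inequality "$\ge$" follows from $wX\ge\min(X,M)-(1-w)M$. If $\eta>0$, equality holds when $M$ is a $(1-\eta)$-quantile and $w$ removes the top $\eta$ of the mass. If $\eta=0$, let $M\to\infty$. Hence some test and some $M>1$ satisfy $\alpha(\mathbb E\min\{q_{y,s}(t),M\}-\eta M)>1$ at $(P_0,B_0)$.

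By (1), the component of $t$ in $\ker(I-B_0)$ is standard Gaussian and independent of $(y,s,R^\top t)$. Integrate $q$ over this component. The result is still a test, and Jensen's inequality shows that the strict inequality is preserved.

Next, approximate $(y,s)\mapsto q_{y,s}$ in probability by continuous maps, and project their values onto the convex set $\mathcal K_m$. Interpolate on a fine triangulation of a large box, clamping the argument to the box. Bounded convergence again preserves the strict inequality.

Finally, the law of $(y,s,t)$ is weakly continuous in $(P,B)$, and the integrand is now bounded and continuous. So (6) holds on a neighborhood for small $\delta$. ∎

In the next two lemmas, $(x_i,y_i)_{i\le N}$ are the clean draws. The number $\nu>0$ is fixed, and the constants are uniform over $\mathcal P$ and $U$.

**Lemma 2.** *There is $C_0$, independent of $\nu$, with the following property. If $N\ge Cd^m\log d$, then with probability at least $1-\nu$,*
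$$\frac1N\sum_i|\langle T,\mathrm{He}_j(x_i)\rangle|\le C_0|T|+\nu$$
*for all $1\le j\le2m$ and all $T$ whose balanced unfolding has nuclear norm at most one.*

*Proof.* Rotate so that $x=(z,g')$ with $g'$ standard Gaussian. The polynomial $p=\langle T,\mathrm{He}_j\rangle$ has $\gamma(p^2)\le j!\,|T|^2$. By equivalence of norms on polynomials of degree at most $j$ in $r$ variables,
$$p(z,g')^2\le C(1+|z|)^{2j}\int p(u,g')^2\,d\gamma(u).$$
Taking expectations gives, for every tensor $T$,
$$\mathbb E\langle T,\mathrm{He}_j(x)\rangle^2\le C_0^2|T|^2. \tag{8}$$

Let $Y_i$ be the balanced unfolding of $\mathrm{He}_j(x_i)$. Both of its dimensions are at most $d^m$. Applying (8) to $u\otimes e_l$ and summing over $l$ gives $\|\mathbb EY_iY_i^\top\|\le Cd^m$. The same bound holds for $\|\mathbb EY_i^\top Y_i\|$. Since $|Y_i|\le C(|x_i|+\sqrt d)^j$ and $\mathbb E(|x|-\sqrt d)_+^{2j}\le C$, we also have $\mathbb E\max_i\|Y_i\|^2\le C(d^{2m}+N)$.

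Tropp (2016) shows that a sum $Z$ of independent centered $d_1\times d_2$ matrices $Z_i$ satisfies
$$\mathbb E\|Z\|\le C\sqrt{v\log(d_1+d_2)}+C\log(d_1+d_2)\big(\mathbb E\max_i\|Z_i\|^2\big)^{1/2},$$
where $v=\max\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\}$. With independent random signs $\epsilon_i$ and $N\ge d^m\log d$, this yields
$$\mathbb E\Big\|\frac1N\sum_i\epsilon_iY_i\Big\|\le C\sqrt{d^m\log d/N}.$$
By symmetrization and contraction, four times this quantity bounds the expected supremum, over the nuclear-norm ball, of the deviation of $\frac1N\sum_i|\langle T,Y_i\rangle|$ from its mean. Markov's inequality and (8) finish the proof. ∎

**Lemma 3.** *Let $\varphi(y,u)$ be bounded, with $u$ of fixed dimension, and suppose*
$$|\varphi(y,u)-\varphi(y,u')|\le C(1+|u|+|u'|)^{2m}|u-u'|.$$
*If $N\ge Cd\log d$, then with probability at least $1-\nu$, the average of $\varphi(y_i,A^\top x_i)$ is within $\nu$ of its expectation for all matrices $A$ with unit columns.*

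*Proof.* As a function of $A$, the summand is Lipschitz with constant $C(1+|x|)^{2m+1}$. This constant has mean $O(d^{m+1/2})$. By Markov's inequality, its empirical mean has the same order with probability $1-\nu/2$. It therefore suffices to treat a net whose mesh is a small multiple of $d^{-m-1}$. Such a net has $e^{O(d\log d)}$ elements, so Hoeffding's inequality and a union bound apply. ∎

### A.2 Analysis of Algorithm 1

*Choice of tests.* Polynomials in $\mathcal K_m$ have bounded coefficients. Let $G$ be the set of surviving clean points. Since $N\le n$, Lemma 2 implies (T1) with a constant $K$ that depends only on $\mathcal P$ and $m$, provided $\nu$ is small relative to $\xi$. It does so for all $W$ and all choices of the $q_i$ at once.

The set $\mathcal B=\{(P,B):\ell(P,B)\ge e_m+\varepsilon\}$ is compact, and $\alpha\Lambda_m>1$ on it. Apply Lemma 1 at each $(P_0,B_0)\in\mathcal B$. Let $\tau$ be the corresponding constant of Proposition 1, and let $\sigma$ be the least nonzero eigenvalue of $(I-B_0)^{1/2}$. Shrink the neighborhood so that on it
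$$\|(I-B)^{1/2}-(I-B_0)^{1/2}\|\le\tau\sigma/2. \tag{9}$$
A finite subcover supplies the family of tests.

Condition on the events of Lemma 2 and of Lemma 3 for the functions $\min\{q_{y,s}(t),M\}$ of this family. Take $\nu$ smaller than each $\delta$, and small enough that the events hold together with probability $0.99$. Both events are uniform over frames, so the dependence of $W$ on the data is harmless.

Every subspace constructed has bounded dimension. For bounded $d$ we can return $\mathbb R^d$, so we may assume that $W$ and $W^\perp$ always have dimension at least $r$.

*One round.* Let $B=B_W$ and suppose $(P,B)\in\mathcal B$. Choose a test whose neighborhood contains $(P,B)$. Polar decomposition gives frames $S$ in $W$ and $V$ in $W^\perp$ with
$$U=SB^{1/2}+V(I-B)^{1/2}.$$
The matrix $U'=S(I-B)^{1/2}-VB^{1/2}$ is a frame orthogonal to $U$. Taking $g=U'^\top x$ shows that, under $P_U$, the triple $(y,S^\top x,V^\top x)$ has the law of $(y,s,t)$ in (1).

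Let $\widehat S$ be the net point nearest to $S$. Replacing $S$ by $\widehat S$ changes the expectation in (6) by at most
$$C\,\mathbb E\big[|(\widehat S-S)^\top x|\,(1+|V^\top x|)^{2m}\big]\le C|\widehat S-S|.$$
This is at most $\delta$ for a net of small constant mesh. Passing to the clean sample costs another $\delta$, and deletions cost at most $\eta M$. Since $N/n\ge\alpha$, condition (T2) holds for the frame $VR$.

Proposition 1 gives $W'\subset W^\perp$ and an index $l$ with $|\Pi_{W'}VRe_l|\ge\tau$. Write $Re_l=(I-B_0)^{1/2}u$ with $|u|\le1/\sigma$. By (9),
$$|\Pi_{W'}Uu|=|\Pi_{W'}V(I-B)^{1/2}u|\ge\tau/2 .$$
Thus $\operatorname{tr}B_W$ increases by at least $(\tau\sigma/2)^2$.

*Termination.* The trace never exceeds $r$, and the family of tests is finite. So $(P,B_W)$ leaves $\mathcal B$ within a bounded number of rounds. By (C-2), later rounds cannot increase the loss. ∎

## B Proof of Theorem 1(b)

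Write $\omega=(y,s)$, and let $\bar P$ be the law of $(\omega,t)$ in (1).

### B.1 Matching moments

As in Diakonikolas et al. (2021), we construct the outliers by duality and let them change the law of the response.

**Lemma 4.** *If $\alpha\Lambda_m(P,B)<1$, there are $w\in\Delta_\eta$ and a probability law $\bar Q\ge\alpha w\bar P$ with two properties. Under $\bar Q$, all moments of $t$ are finite, and the moments of $t$ given $\omega$ are standard Gaussian up to degree $2m+1$.*

*Proof.* The set $\Delta_\eta$ is convex and weakly compact in $L^2(\bar P)$, the tests form a convex set, and (2) is bilinear. Sion's minimax theorem gives $w\in\Delta_\eta$ with $\sup_q\mathbb E[wq]=\Lambda_m$. Put
$$\kappa(\omega)=\max_{q\in\mathcal K_m}\mathbb E[wq(t)\mid\omega].$$
Selecting near-maximizers from a countable dense set shows that $\mathbb E\kappa=\Lambda_m$.

Let $\zeta=1-\alpha\Lambda_m>0$. On polynomials of degree at most $2m+1$, normed by $\|p\|_1=\gamma(|p|)$, define
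$$\Xi_\omega(p)=(\alpha\kappa(\omega)+\zeta)\,\gamma(p)-\alpha\,\mathbb E[wp(t)\mid\omega].$$
Then $\Xi_\omega(p)\ge\zeta\|p\|_1$ whenever $p\ge0$ has degree at most $2m$. Also $|\Xi_\omega(p)|\le Ca(\omega)\|p\|_1$ for all $p$, where $a(\omega)=\mathbb E[(1+|t|)^{2m+1}\mid\omega]$ has all moments finite.

Suppose that $\|p\|_1=1$ and that $p\ge0$ on the ball of radius $H^2$, where $H\ge1$. The homogeneous parts $p_j$ of $p$ are bounded by $C$ on the unit sphere. Nonnegativity at radius $H^2$, together with the oddness of $p_{2m+1}$, gives $|p_{2m+1}|\le C/H^2$ on the unit sphere. Hence $p'=p-p_{2m+1}$ satisfies
$$p'(t)\ge-C|t|^{2m}/H\qquad\text{for }|t|\le H.$$
At $|t|=H$, this implies $p_{2m}\ge-C/H$ on the unit sphere. The displayed bound therefore also holds for $|t|\ge H$, with a larger $C$.

So $\tilde p=p'+C|t|^{2m}/H$ is nonnegative everywhere, has degree at most $2m$, and satisfies $\|\tilde p-p\|_1\le C/H$. It follows that
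$$\Xi_\omega(p)\ge\zeta(1-C/H)-Ca(\omega)/H>0$$
when $H$ is a large multiple of $a(\omega)/\zeta$.

Thus $\Xi_\omega$ is strictly positive on the nonzero polynomials that are nonnegative on this ball. By conic duality, it lies in the interior of the closed cone generated by point evaluations on the ball. A convex set and its closure have the same interior, so $\Xi_\omega$ is integration against a nonnegative measure $\mu_\omega$ on finitely many rational points of the ball. To make the choice measurable, take the first admissible finite set in a fixed enumeration, with the weights of least norm.

Set $\bar Q=\alpha w\bar P+\bar P(d\omega)\mu_\omega(dt)$. On the fiber over $\omega$, it integrates $p$ to $(\alpha\kappa+\zeta)\gamma(p)$. Its total mass is therefore one, and the conditional moments match. The mass and support radius of $\mu_\omega$ are polynomial in $a(\omega)$, so all moments are finite. ∎

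### B.2 A bound for one query

Let $d'=d-r$, and let $V\in\mathbb R^{d'\times r}$ be a uniformly random frame. Draw $(\omega,t)\sim\bar Q$, set
$$x=\big(s,\ Vt+(I-VV^\top)g\big),$$
and let $Q_V$ be the law of $(x,y)$. By (1), $Q_V$ is an $(\alpha,\eta)$-contamination of $P_U$ for
$$U=\begin{pmatrix}B^{1/2}\\ V(I-B)^{1/2}\end{pmatrix}.$$
Let $\pi$ be the law of $\omega$ under $\bar Q$, and let $Q_0=\pi\otimes N(0,I_{d'})$.

The law $Q_V$ may be singular with respect to $Q_0$. Lower bounds for singular instances were developed by Diakonikolas et al. (2023, 2025a,b). We give a direct proof of the form needed for VSTAT.

**Lemma 5.** *Fix an even $L\ge2$, $\nu\in(0,1/4)$ and $A>0$, and put $\rho=d^{-1/2+\nu}$. For every query $f$, with $p_0=\mathbb E_{Q_0}f$,*
$$\mathbb E_V\big(\mathbb E_{Q_V}f-p_0\big)^L\le C\rho^{(m+1)L}p_0^{L/2}+Cd^{-A}.$$

*Proof.* Let $\sigma_\omega=\bar Q(dt\mid\omega)-\gamma$. This signed measure annihilates polynomials of degree at most $2m+1$.

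For $T\in\mathbb R^{L\times r}$, let $\mu_T$ be the law of $X=TV^\top+\Gamma(I-VV^\top)$, where $\Gamma$ is a standard Gaussian matrix and $V$ is random. For $\boldsymbol\omega=(\omega_1,\dots,\omega_L)$, put $F_{\boldsymbol\omega}(X)=\prod_lf(\omega_l,X_l)$ and $\sigma_{\boldsymbol\omega}=\bigotimes_l\sigma_{\omega_l}$. The quantity to be bounded equals
$$\iint\mu_T(F_{\boldsymbol\omega})\ \sigma_{\boldsymbol\omega}(dT)\,\pi^{\otimes L}(d\boldsymbol\omega). \tag{10}$$

Each $\mu_T$ is invariant under right rotations. Under it, $\Sigma=XX^\top$ is $TT^\top$ plus a Wishart matrix with $d'-r$ degrees of freedom. With $D=d'-r-L-1$, the Wishart density gives
$$\frac{d\mu_T}{d\mu_0}=e^{|T|^2/2}\det(I-T^\top\Sigma^{-1}T)^{D/2}\,\mathbf 1\{\Sigma\succ TT^\top\}.$$

Let $\mathcal E=\{\|D\Sigma^{-1}-I\|\le\rho\}$ and $Y=DT^\top\Sigma^{-1}T$. The logarithm of the density expands as $\sum_{j\ge1}\phi_j$, where
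$$\phi_1=\frac{|T|^2-\operatorname{tr}Y}2,\qquad\phi_j=-\frac{\operatorname{tr}Y^j}{2jD^{j-1}}\quad(j\ge2).$$
For large $d$ we have $D^{-1/2}\le\rho\le1$, so $|\phi_j|\le(2\rho|T|^2)^j$ on $\mathcal E$.

Write $\exp(\sum_j\phi_ju^j)=\sum_ja_ju^j$. Each $a_j$ is a homogeneous polynomial of degree $2j$ in $T$. On $\mathcal E$, the exponent has modulus at most one for $|u|\le1/(4\rho|T|^2)$. Cauchy's estimate gives
$$|a_j|\le e\,(4\rho|T|^2)^j .$$

Put $J=(m+1)L$ and
$$\Psi_{\boldsymbol\omega}(T)=\int_{\mathcal E}F_{\boldsymbol\omega}\sum_{j<J}a_j\,d\mu_0 .$$
This polynomial has degree less than $(2m+2)L$. Each of its monomials has degree at most $2m+1$ in some row of $T$, and so integrates to zero against $\sigma_{\boldsymbol\omega}$. We may therefore subtract $\Psi_{\boldsymbol\omega}$ inside (10).

Call $T$ *small* if $8\rho|T|^2\le1$. For other $T$, the difference is at most $C(1+|T|^{2J})$. Their contribution is $O(d^{-A})$ because all moments are finite. For small $T$, the series converges to the density on $\mathcal E$, and
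$$|\mu_T(F_{\boldsymbol\omega})-\Psi_{\boldsymbol\omega}(T)|\le2e(4\rho|T|^2)^J\mu_0(F_{\boldsymbol\omega}\mathbf 1_{\mathcal E})+\mu_T(\mathcal E^c).$$
Here $|T|^2\le\sqrt d$, so $\mathcal E^c$ requires a Wishart entry to deviate from its mean by order $d^{1/2+\nu}$. This has probability $O(d^{-A})$.

For small $T$, the density is at least $1/e$ on $\mathcal E$. Averaging $\mu_T$ over standard Gaussian $T$ gives the standard Gaussian law, and such a $T$ is small with probability at least $1/2$. Hence $\mu_0(F_{\boldsymbol\omega}\mathbf 1_{\mathcal E})\le2e\,\gamma(F_{\boldsymbol\omega})$.

Finally, $\gamma(F_{\boldsymbol\omega})$ lies in $[0,1]$ and has mean $p_0^L$. Cauchy–Schwarz in $\boldsymbol\omega$ bounds the remaining contribution by $C\rho^Jp_0^{L/2}$. ∎

### B.3 Conclusion

Let $n=d^{m+1-c}$ and $\nu=c/(4m+4)$. The oracle answers $p_0$ whenever that answer is valid, and answers $p=\mathbb E_{Q_V}f$ otherwise. Replacing $f$ by $1-f$ if necessary, assume $p_0\le1/2$. Lemma 5 and Markov's inequality show that
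$$|p-p_0|\le\tfrac1{10}\big(\sqrt{p_0/n}+1/n\big)$$
except with probability $O(d^{-cL/4})$.

This inequality makes the answer $p_0$ valid. If $p_0\le1/n$, the error is below $1/n$. Otherwise the error is at most $\frac15\sqrt{p_0/n}\le p_0/5$, and then $p(1-p)\ge0.32\,p_0$.

Run the algorithm with the answers $p_0$. Its queries and its output $W$ are independent of $V$. For large $L$, a union bound shows that this run coincides with the actual one with probability $1-o(1)$.

Let $W'$ be the projection of $W$ onto the last $d'$ coordinates. Since $W\subset\mathbb R^r\oplus W'$,
$$B_W\preceq B+(I-B)^{1/2}V^\top\Pi_{W'}V(I-B)^{1/2}.$$
Moreover $\mathbb E|\Pi_{W'}V|^2\le r\dim W/d'=o(1)$. Condition (C-2) completes the proof. ∎

## C Proof of Corollary 1

We use Mehler's identity, which follows from the generating function: for $\|O\|\le1$,
$$\mathbb E_g\,\mathrm{He}_j\big(Ou+(I-OO^\top)^{1/2}g\big)=O^{\otimes j}\mathrm{He}_j(u). \tag{11}$$

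*The gain exceeds one.* Take $\eta=0$ and $B\ne I$, and suppose that $\Lambda_m(P,B)\le1$. The maximum in (3) is at least one, by the choice $q=1$, so it equals one almost surely. Since $t$ is marginally Gaussian, each $\mathbb E[q(t)\mid y,s]$ has mean one, and therefore equals one as well. The set $\mathcal K_m$ spans the polynomials of degree at most $2m$. So the moments of $t$ given $(y,s)$ are Gaussian up to that degree.

Let $E=\ker(I-B)$, and use primes for restrictions to $E^\perp$. Then $s_E=z_E$ and $\|B'\|<1$. For $1\le j\le2m$, the matched moments and (11) give
$$\mathbb E[\mathrm{He}_j(z')\mid y,s]=(B'^{1/2})^{\otimes j}\mathrm{He}_j(s').$$
Equations (1) and (11) give
$$\mathbb E[\mathrm{He}_j(s')\mid y,z]=(B'^{1/2})^{\otimes j}\mathrm{He}_j(z').$$
Condition both identities on $(y,z_E)$. The tensor $\mathbb E[\mathrm{He}_j(z')\mid y,z_E]$ is then fixed by $B'^{\otimes j}$, so it vanishes. This gives $k(E)>2m\ge k^*$, a contradiction.

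Fix $\varepsilon'>0$. Apply Lemma 1 with $(\alpha,\eta)=(1,0)$ on the compact set $\{\|I-B\|\ge\varepsilon'\}$, and take a finite subcover. By (7), $\Lambda_m>1$ on this set for all sufficiently small $\eta_0>0$. Theorem 1(a) then yields $W$ of bounded dimension with $\|I-B_W\|\le2\varepsilon'$.

*Selecting one subspace.* For a frame $A\in\mathbb R^{d\times r}$, put $O=A^\top U$. The pair $(A^\top x,y)$ has the law $P^O$ of $(Oz+(I-OO^\top)^{1/2}g,\,y)$.

Suppose $P^O=P$. By (11), each tensor $\mathbb E[\mathrm{He}_j(z)\mid y]$ is fixed by $O^{\otimes j}$. It therefore lies in $E^{\otimes j}$, where now $E=\ker(I-O^\top O)$. Thus, for $j\ge1$ and bounded $\varphi$, the variable $\varphi(y)\mathrm{He}_j(z_{E^\perp})$ is orthogonal to all polynomials in $z_E$. These are dense in Gaussian $L^2$, so $k(E)=\infty$ unless $E=\mathbb R^r$. Hence $O$ is orthogonal.

It follows that the weakly compact set $\{P^O:\|O\|\le1,\ \|I-O^\top O\|\ge\varepsilon\}$ omits $P$. So there are $\nu>0$ and finitely many Lipschitz functions $\varphi_l$ with values in $[0,1]$ such that every law in this set differs from $P$ by more than $4\nu$ on some $\varphi_l$.

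Take $\eta_0\le\nu/2$. By Lemma 3, with probability $0.99$ all corrupted averages of $\varphi_l(A^\top x,y)$ are within $\nu$ of their $P^O$-expectations. For small $\varepsilon'$, a fine net of the frames of $W$ contains an $A$ close to $U$, whose averages are all within $2\nu$ of the $P$-expectations. Return the span of any net point with this property. Its law $P^O$ is within $3\nu$ of $P$ on every $\varphi_l$, so $\|I-O^\top O\|<\varepsilon$. This proves (a).

*Lower bound.* Choose $E$ with $k(E)=k^*$, and take $B=\Pi_E$. Since $2(m-1)<k^*$, every test of degree at most $2(m-1)$ has mean one. The choice $w=1-\eta$ gives $\alpha\Lambda_{m-1}\le\alpha(1-\eta)<1$. Theorem 1(b) applies with $\|I-B\|=1$. ∎

## D Proofs of Corollary 2 and Corollary 3

Let $0<\theta\le\pi/2$. The variables $s$ and $t$ are independent standard Gaussians, and $z=s\cos\theta+t\sin\theta$. Define
$$\psi_m(u)=\max_{q\in\mathcal K_m}\gamma\big(q\,\mathbf 1\{t\le u\}\big),\qquad D_m(u)=\psi_m(u)+\psi_m(-u)-1,$$
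and put $\bar D_m(\theta)=\mathbb ED_m(s\cot\theta)$.

For the halfspace, (3) gives
$$\Lambda_m=1+\bar D_m(\theta). \tag{12}$$

For the ReLU, $t$ is determined by $(y,s)$ on $\{y>0\}$, and the maximum in (3) is $\sum_{j\le m}h_j(t)^2$ there. By the symmetry $(s,t)\mapsto(-s,-t)$, this event contributes $(m+1)/2$. The event $\{y=0\}$ contributes $\mathbb E\psi_m(-s\cot\theta)=(1+\bar D_m)/2$. Thus
$$\Lambda_m=\frac{m+2+\bar D_m(\theta)}2. \tag{13}$$

Clearly $\bar D_0=0$. We claim that for $m\ge1$, with absolute constants,
$$C^{-1}\min\{1,\sqrt m\,\theta\}\le\bar D_m(\theta)\le C\sqrt m\tan\theta. \tag{14}$$

*Upper bound.* The Hermite recurrence gives $\gamma(t^2q)\le(\sqrt m+\sqrt{m+1})^2\le4m+2$ for $q\in\mathcal K_m$. Hence
$$D_m(u)\le\psi_m(-|u|)\le\min\{1,(4m+2)/u^2\}.$$
The right side has integral $O(\sqrt m)$, and $s\cot\theta$ has density at most $\tan\theta$.

*Lower bound.* The polynomials $(1-at)^2/(1+a^2)$ with small $a>0$ show that $\psi_1(u)>\Phi(u)$, where $\Phi$ is the normal distribution function. So $D_m\ge D_1>0$, and $D_1$ is continuous.

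For large $m$, put $\mu=-\sqrt m/10$ and $\chi(t)=e^{\mu t/2-\mu^2/4}$. Then $\chi^2\gamma=N(\mu,1)$, and the squared Hermite coefficients of $\chi$ form a Poisson law with mean $m/400$. Let $p$ be the normalized truncation of $\chi$ to degree $m$. By Cauchy–Schwarz and Markov's inequality, the total variation distance between $p^2\gamma$ and $\chi^2\gamma$ is at most
$$\sqrt{1-\gamma(p\chi)^2}\le1/20 .$$
Therefore $D_m(u)\ge2\Phi(\sqrt m/20)-1.1$ for $|u|\le\sqrt m/20$.

Combining this with $D_m\ge D_1$ for bounded $m$, we find that $D_m$ exceeds an absolute positive constant on this interval for all $m\ge1$. This proves (14).

*Corollary 2.* We have $\alpha(m^*+2)/2\ge1$. By (13) and (14), $\alpha\Lambda_{m^*}>1$ for every $\theta>0$, so $e_{m^*}=0$. On the other hand $\alpha(m^*+1)/2<1$, so $\alpha\Lambda_{m^*-1}<1$ for all sufficiently small $\theta>0$. Both claims follow from Theorem 1.

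*Corollary 3.* By (12), $\alpha\Lambda_m\le1$ exactly when $\bar D_m(\theta)\le(1-\alpha)/\alpha$. For small $c_0$, (14) shows that this forces $\theta\le c_2(1-\alpha)/\sqrt m$. It also shows that the inequality holds strictly at $\theta=c_1(1-\alpha)/\sqrt m$. ∎

## E Proof of Proposition 1

The objective in (5) equals one at $\Theta=0$, and $\mathcal L\le b$ everywhere. Hence
$$\lambda|\widehat\Theta|^2\le\delta/4+\beta\delta/8\le1,$$
which gives $K|\widehat\Theta|\le\xi$.

Write $\hat f_i=f_i(\widehat\Theta)$ and $f_i^*=f_i(\Theta^*)\ge0$, and let $G'=\{i\in G:\hat f_i\le1+\delta/8\}$. By (T1) and Markov's inequality, $|G\setminus G'|/n\le16\xi/\delta=\delta/(4M)$. Then (T2) gives
$$\frac1n\sum_{i\in G'}\min\{f_i^*,M\}\ge1+\frac{3\delta}4.$$

Let $\Theta'=(1-\beta)\widehat\Theta+\beta\Theta^*\in\mathcal C$. For every $i$, concavity and $f_i^*\ge0$ imply
$$\min\{f_i(\Theta'),b\}\ge(1-\beta)\min\{\hat f_i,b\}.$$
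For $i\in G'$, the number $(1-\beta)\hat f_i+\beta\min\{f_i^*,M\}$ is at most $f_i(\Theta')$. It is also at most $b$, because $\beta M\le\delta/8$. For these indices, the inequality above therefore improves by $\beta\min\{f_i^*,M\}$. Summing and using $\mathcal L(\widehat\Theta)\le b$, we obtain
$$\mathcal L(\Theta')\ge(1-\beta)\mathcal L(\widehat\Theta)+\beta\Big(1+\frac{3\delta}4\Big)\ge\mathcal L(\widehat\Theta)+\frac{\beta\delta}2 .$$

Since $|\Theta^*|^2=|\mathcal A|$, the penalty increases by at most $2\beta\lambda|\langle\widehat\Theta,\Theta^*\rangle|+\beta\delta/8$. The objective can increase by at most $\beta\delta/8$. Therefore
$$|\langle\widehat\Theta,\Theta^*\rangle|\ge\frac{\delta}{8\lambda}=2\tau|\mathcal A|,$$
and $|\langle\widehat T_a,T_a^*\rangle|\ge2\tau$ for some $a$.

Let $A$ be the first unfolding of $\widehat T_a$, and let $v$ be the first factor of $T_a^*$, which is a column of $V$. Then $|A^\top v|\ge2\tau$. The singular values of $A$ are at most one, and the left singular vectors with singular value at least $\tau$ lie in $W'$. Thus $|A^\top v|\le|\Pi_{W'}v|+\tau$, so $|\Pi_{W'}v|\ge\tau$.

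Each first unfolding has nuclear norm at most one, so it contributes at most $1/\tau$ dimensions to $W'$. ∎
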